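\documentclass{elsart}
\usepackage[english]{babel}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\intd}{\mathrm{d}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\indic}[1]{\mathbb{I}_{\left\{#1\right\}}}
\newcommand{\bproof}{\noindent\emph{Proof.} }
\newcommand{\eproof}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Support Vector Machine For Functional Data Without Dimension Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Curves can be classified by projecting them on the first $d$ elements of a Hilbert basis and training a Support Vector Machine (SVM) on the coordinates. The dimension $d$, the kernel and the regularization parameter $C$ are then chosen on a validation set. Rossi and Villa proved that this procedure is consistent when the validation error carries a penalty that grows with $d$. In this paper, we show that the penalty can be removed. With Laplace or Mat\'ern kernels and a bounded range for $C$, plain minimization of the validation error over all dimensions and all values of $C$ is strongly consistent for every distribution. The same holds for Gaussian kernels under a non degeneracy assumption on the curves. The bound on $C$ cannot be dropped. When the range of $C$ is arbitrary, we find the smallest penalty: the weights $\sqrt{\kappa\log d}$ give consistency for all problems with Bayes error below $\kappa$, and can fail at every Bayes error between $\kappa$ and $1/2$.
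\end{abstract}
\begin{keyword}
Functional Data Analysis\sep Support Vector Machine\sep Consistency\sep Validation\sep Minimal penalty
\end{keyword}
\end{frontmatter}

\section{Introduction}
Spectra, speech recordings and many other observations are best viewed as functions. A widely used way to classify them is filtering: each function is replaced by its first $d$ coordinates on a basis, and a method for vector data is applied. No value of $d$ suits every problem, so it has to be learned.

Biau, Bunea and Wegkamp \cite{BBW} proposed to choose $d$ on a validation set, for nearest neighbor rules. As infinitely many dimensions compete, they added a penalty to the validation error. Rossi and Villa \cite{RV} carried this method over to Support Vector Machines (SVMs), whose regularization parameter $C$ ranges over a continuum, and proved its consistency. Their theorem requires a penalty of order at least $\sqrt{\log d}$. Their experiments, however, use no penalty on the dimensions that are actually explored.

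Later work offers several ways around the penalty. The search can be limited to finitely many dimensions, as for wavelets in \cite{BBR}, and to a finite grid of regularization parameters, as in \cite{SC}. For nearest neighbors, Fromont and Tuleau \cite{FT} showed that a lighter penalty, or none, is preferable under margin assumptions. The projection can also be avoided, since radial kernels are rich enough on the whole Hilbert space \cite{CS,ZGD}. These results do not say whether the procedure of \cite{RV}, with its unrestricted search, needs a penalty. The usual bounds do not say it either: infinitely many dimensions defeat the union bound, and for a single dimension the path of solutions in $C$ can have exponentially many pieces \cite{GJM}.

In the present paper, we answer this question without modifying the procedure. Our main result is that, for a large family of radial kernels, no penalty is needed as long as the range of $C$ stays bounded. No assumption is made on the distribution, and the convergence is almost sure. If the projected problems have no ties, the validation set may moreover be any fixed fraction of the sample, or much smaller. We then show that a penalty becomes necessary when the range of $C$ is free to grow with $d$, and we compute its critical size.

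Section \ref{secSVM} recalls the learning algorithm and the theorem of \cite{RV}. Section \ref{secKernels} describes the kernels that we use, and section \ref{secConsistency} states and discusses the results. The proofs are gathered in Appendix \ref{proofs}.

\section{Support Vector Machines for functional data}\label{secSVM}
\subsection{Notations}
Let $\X$ be an infinite dimensional separable Hilbert space with orthonormal basis $\{\Psi_j\}_{j\geq1}$. We write $P_d$ for the orthogonal projection on $V_d=\mathrm{span}(\Psi_1,\ldots,\Psi_d)$ and $P_\infty$ for the identity. The observations $(x_i,y_i)_{i\geq1}$ are independent copies of a pair $(X,Y)$ with values in $\X\times\{-1,1\}$ and distribution $P$. We set
\[
\eta(x)=\Pb(Y=1\mid X=x),\quad \rho=\min(\eta,1-\eta),\quad \eta_d=\Pb(Y=1\mid P_dX).
\]
A real function $f$ defines the classifier $\sgn f$, with $\sgn\,0=1$. Its error is $Lf=\Pb(\sgn f(X)\neq Y)$, computed conditionally on the data. The Bayes classifier is $f^*=\sgn(2\eta-1)$ and its error is $L^*=\E\rho(X)$.

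\subsection{The learning algorithm}
Among $N$ observations, the first $l=l_N$ are used for training and the other $m=N-l_N$ for validation. We always assume that $l_N\to\infty$. Each dimension $d$ comes with a finite set $\J_d$ of measurable kernels on $V_d$, a bound $\Cb_d\in(1,\infty)$ and a penalty $\lambda_d\geq0$. Functions on $V_d$ are regarded as functions on $\X$ through $P_d$.

Let $K\in\J_d$ have reproducing kernel Hilbert space (RKHS) $\Hs$, and let $C\in[0,\Cb_d]$. A \emph{solution} for $(d,K,C)$ is a function $f=g+b$, with $g\in\Hs$ and $b\in\Rb$, that minimizes
\[
\|g\|_{\Hs}^2+C\sum_{i=1}^l\bigl(1-y_if(x_i)\bigr)_+ .
\]
One solution is retained for each triple, by any measurable rule based on the training set. Among these \emph{candidates}, the algorithm returns the one, $f_N$, that minimizes
\[
\widehat Lf+\frac{\lambda_d}{\sqrt m},\qquad\textrm{where}\quad \widehat Lf=\frac1m\sum_{n=l+1}^N\indic{\sgn f(x_n)\neq y_n}.
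\]
Ties go to the smallest $d$, and the selected dimension is denoted $d_N$. We assume that $(\lambda_d)$ is nondecreasing or tends to infinity. As $\widehat L$ takes finitely many values, the minimum is then attained.

The procedure is \emph{consistent} if $\E Lf_N\to L^*$, and \emph{strongly consistent} if $Lf_N\to L^*$ almost surely (a.s.). Theorem 1 of \cite{RV} gives consistency when $X$ is bounded, each $\J_d$ contains a universal kernel with polynomial covering numbers, $l\log m/m\to0$ with $m\to\infty$, and
\begin{equation}\label{eqRV}
\sum_{d\geq1}|\J_d|\,e^{-2\lambda_d^2}<\infty .
\end{equation}

\section{Radial kernels for functional data}\label{secKernels}
We call \emph{radial} a kernel $K(u,v)=k(\|u-v\|)$ with
\[
k(r)=\int_{(0,\infty)}e^{-sr^2}\,\pi(\intd s)
\]
for a probability measure $\pi$. For $1\leq d\leq\infty$, we set $K_d(x,x')=K(P_dx,P_dx')$ and we denote by $\Hs_d$ the RKHS of $K_d$. Note that $K_d(x,x)=1$ and that $K_d(x,x')$ decreases to $K_\infty(x,x')$ as $d$ grows.

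By \cite[Corollary 3.2]{ZGD}, a radial kernel on a separable Hilbert space satisfies
\begin{equation}\label{eqISPD}
\iint K(x,x')\,\mu(\intd x)\mu(\intd x')>0
\end{equation}
for every nonzero finite signed measure $\mu$. In particular, its Gram matrices at distinct points are invertible. By duality, the span of the functions $K(z,\cdot)$ is also dense in $L^1$ of any probability measure.

\subsection{Heavy tailed kernels}
We say that $K$ is \emph{heavy tailed} if $\pi$ has a density $\omega$ such that $s^q\omega(s)$ is nondecreasing on $(0,\infty)$ for some $q>0$. Here are some examples:
\begin{itemize}
\item the Mat\'ern kernels of any smoothness $\alpha>0$, for which $\omega(s)$ is proportional to $s^{-1-\alpha}e^{-\sigma^2/(4s)}$;
\item in particular, for $\alpha=1/2$, the Laplace kernel $e^{-\sigma\|u-v\|}$;
\item the kernels with $\omega(s)$ proportional to $s^{-q}\indic{s\geq\sigma}$, $q>1$, which tend uniformly to the Gaussian kernel $e^{-\sigma\|u-v\|^2}$ as $q\to\infty$.
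\end{itemize}
What we need from these kernels is that their RKHS is an algebra, uniformly in $d$. Indeed
\[
(\omega*\omega)(s)=2\int_0^{s/2}\omega(t)\omega(s-t)\,\intd t\leq2^{q+1}\omega(s),
\]
so $A^2K_d-K_d^2$ is a kernel for $A^2=2^{q+1}$. The product and inclusion theorems of Aronszajn \cite{Aron} then give
\begin{equation}\label{eqAlgebra}
\|gh\|_{\Hs_d}\leq A\|g\|_{\Hs_d}\|h\|_{\Hs_d}\qquad(g,h\in\Hs_d).
\end{equation}
Obtaining algebras from subconvolutive weights is a known device, see e.g. \cite{GM}.

\subsection{Gaussian kernels}
The Gaussian kernel is not heavy tailed, and we treat it under an assumption on the curves. We say that $X$ is \emph{generic} for $K$ if $\Pb(f(X)=0)=0$ for every $1\leq d\leq\infty$ and every nonzero $f\in\Rb+\Hs_d$.

For the Gaussian kernel, this holds whenever the law of $X$ is absolutely continuous with respect to a finite mixture of Gaussian measures with full support. It is enough to consider one Gaussian measure. Given the other ones, its first $n$ Karhunen--Lo\`eve coordinates have a density, and $f$ is real analytic in them. Hence, at almost every zero $x$ of $f$, the function $f$ vanishes on $x$ plus the span of the first $n$ eigenvectors, for all $n$. These spans have a dense union, so a single such $x$ forces $f=0$.

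\section{Consistency of functional SVM}\label{secConsistency}
\subsection{Consistency without penalty}
We first consider the usual situation in which the same kernels are tried in all dimensions.

\begin{theorem}\label{thMain}
Let $\J_d=\J$ be a fixed nonempty finite set of radial kernels.
\begin{enumerate}
\item[(a)] Assume that $\sup_d\Cb_d<\infty$ and that, for each $K\in\J$, either $K$ is heavy tailed or $X$ is generic for $K$. Assume also one of the following:
\begin{align*}
\textrm{(S1)}\quad& l_N/N\to0;\\
\textrm{(S2)}\quad& (N-l_N)/\log N\to\infty\ \textrm{ and }\ \Pb(\eta_d=1/2)=0\textrm{ for all }d.
\end{align*}
Then, for any penalty, and in particular for $\lambda_d\equiv0$,
\[
Lf_N\xrightarrow{N\to\infty}L^*\quad\textrm{a.s.}
\]
\item[(b)] If $\lambda_d\equiv0$, (S1) holds and $\sup_d\Cb_d=\infty$, there is a distribution with $\|X\|\leq1$ for which the procedure is not consistent.
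\end{enumerate}
\end{theorem}

Thus, with heavy tailed kernels and under (S1), the unpenalized procedure is consistent for all distributions if and only if $(\Cb_d)$ is bounded. Condition (S1) follows from the condition on the split in \cite{RV}.

The proof differs from those of \cite{BBW,RV}, which pay for each dimension separately. Because $K_d$ is monotone in $d$, all the solutions can be approximated, to any polynomial accuracy in $l$, by polynomially many functions. This does not control their signs: a solution that nearly vanishes on a large set could produce exponentially many classifiers as $d$ and $C$ vary. The main step is to rule this out. For heavy tailed kernels, we show that the values of a solution at several given points respond quantitatively to the numbers of training examples near these points. Few of the possible counts can therefore make all these values small. This use of monotonicity is in the spirit of Erd\H{o}s' solution of the Littlewood--Offord problem \cite{Erdos}.

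\begin{remark}
The speech experiments of \cite{RV} use Gaussian kernels, a half and half split, and a zero penalty up to $d=100$, with larger dimensions excluded. For generic curves without ties, case (S2) shows that this practice is consistent once the limit on $d$ is removed. An example is given by two Gaussian classes with full support whose projections on $V_1$ have different laws.
\end{remark}

\subsection{The smallest penalty for arbitrary bounds}
We now allow the kernels and the bounds $\Cb_d$ to depend freely on $d$, as in \cite{RV}. Let $H(t)=-t\log t-(1-t)\log(1-t)$. For $\theta\in[0,1/2]$, define
\[
G(\theta)=\E\bigl(\rho(X)-\theta\bigr)_+,\qquad I(\theta)=\E\bigl(H(\rho(X))-H(\theta)\bigr)_+ ,
\]
and
\[
\kappa(P)=\sup\left\{\frac{G(\theta)^2}{I(\theta)}\ :\ G(\theta)>0\right\},
\]
with $\sup\emptyset=0$. This number depends only on the law $\nu$ of $\rho(X)$, and we also write it $\kappa(\nu)$. Informally, $e^{mI(\theta)}$ classifiers are needed to push the validation error down to $L^*-G(\theta)$. We will see that
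\begin{equation}\label{eqKappa}
\kappa(P)\leq L^*.
\end{equation}

\begin{theorem}\label{thPenalty}
Assume that $l_N/N\to0$.
\begin{enumerate}
\item[(a)] Suppose that each $\J_d$ contains a kernel that is bounded on the support of $P_dX$ and whose RKHS is dense in $L^1$ of the law of $P_dX$. If
\begin{equation}\label{eqSum}
\sum_{d\geq1}|\J_d|\,e^{-\lambda_d^2/c}<\infty\qquad\textrm{for some }c>\kappa(P),
\end{equation}
then the procedure is strongly consistent.
\item[(b)] Suppose that $\sup_d|\J_d|<\infty$, that each $\J_d$ contains a continuous strictly positive definite kernel, and that $(\lambda_d)$ is nondecreasing. Let $\nu$ be a law on $[0,1/2)$ such that
\[
\kappa_\lambda:=\liminf_{d\to\infty}\frac{\lambda_d^2}{\log d}<\kappa(\nu).
\]
Then there are a distribution with $\|X\|\leq1$ and $\rho(X)\sim\nu$, and numbers $M_d$, such that the procedure is not consistent whenever $\Cb_d\geq M_d$ for all $d$.
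\end{enumerate}
\end{theorem}

Part (a) contains the theorem of \cite{RV}. A universal kernel meets its hypothesis when $X$ is bounded. By (\ref{eqKappa}), condition (\ref{eqRV}) implies (\ref{eqSum}) unless $L^*=1/2$, in which case all classifiers are optimal. The gain can be large: for a constant noise level $\rho=0.1$, $\kappa(P)$ is about $0.031$, to be compared with $1/2$.

\begin{corollary}\label{corBayes}
Assume that $l_N/N\to0$, that $\sup_d|\J_d|<\infty$, that each $\J_d$ contains a radial kernel, and that $(\lambda_d)$ is nondecreasing. The procedure is strongly consistent for all bounds $\Cb_d$ and all distributions with $L^*<\kappa_\lambda$. For every $L\in(\kappa_\lambda,1/2)$, it is inconsistent for some bounds and some distribution with $L^*=L$. In particular, it is consistent for all bounds and all distributions if and only if $\kappa_\lambda\geq1/2$.
\end{corollary}

\begin{remark}
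The pair $(L^*-G,I)$ is Shannon's rate distortion curve for the label, given the input. The two halves of the proof adapt the converse and the random coding parts of his theorem \cite[Chapter 10]{CT}. Independent binary features were used in a similar way by Gr\"unwald and Langford \cite{GL}, and by Zhu and Srebro \cite{ZS}, who found the exact worst case limiting error of minimum description length rules. Their penalty is linear in the description length, and their classifiers are listed in advance. Here the classifiers must be produced by an SVM with prescribed kernels.
\end{remark}

\section{Conclusion}
We have determined the role of the dimension penalty in the validated functional SVM. With heavy tailed kernels and a bounded range for $C$, it is superfluous for every distribution. With arbitrary ranges it is necessary, and its critical size is an explicit function of the label noise. Three cases are left open: Gaussian kernels without penalty for curves that are not generic, balanced splits when some projected problem has ties, and the boundary case $\kappa_\lambda=\kappa(P)$.

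\appendix
\section{Proofs}\label{proofs}
If $L^*=1/2$, every classifier is optimal, so we assume that $L^*<1/2$.

\subsection{Preliminaries}
We set $a=lC$. For $a=0$, solutions are constant. For $a>0$, the optimality conditions say that $f=g+b$ is a solution if and only if
\begin{equation}\label{eqKKT}
g=\frac a2\sum_{i=1}^lv_iK(P_dx_i,P_d\,\cdot),\qquad \sum_{i=1}^lv_i=0,\qquad v_i=\frac{u_iy_i}{l},
\end{equation}
for some $u_i\in[0,1]$ with $u_i=1$ if $y_if(x_i)<1$ and $u_i=0$ if $y_if(x_i)>1$. Suppose that an example has different weights $v_i\neq v_i'$ in two solutions $f,f'$ based on samples of size $l$. Then $1$ lies between $y_if(x_i)$ and $y_if'(x_i)$, and
\begin{equation}\label{eqMono}
(v_i-v_i')(f-f')(x_i)\leq0,\qquad |1-y_if(x_i)|\leq|(f-f')(x_i)|.
\end{equation}

Given the training set, all solutions for $(d,K)$ lie in a vector space $\F_{d,K}$ of dimension at most $l+1$. Its elements produce at most $S(n)=(en/(l+1))^{l+1}$ sign patterns on $n\geq l+1$ points, and
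\begin{equation}\label{eqVC}
\Pb\Bigl(\sup_{f\in\F_{d,K}}|\widehat Lf-Lf|>\epsilon\Bigr)\leq8S(m)e^{-m\epsilon^2/32}
\end{equation}
(see \cite[Chapters 12 and 13]{DGL}). If $l/N\to0$, then $S(nm)=e^{o(m)}$ for every fixed $n$.

We write $Rf=\E(1-Yf(X))_+$ for the hinge risk, $\widehat Rf$ for its mean over the training set, and $\bar f$ for $f$ clipped to $[-1,1]$. We have $\widehat R\bar f\leq\widehat Rf$, and a direct computation gives
\begin{equation}\label{eqHinge}
R\bar f-2L^*=\E\bigl[|2\eta(X)-1|\,|\bar f(X)-f^*(X)|\bigr]\geq Lf-L^* .
\end{equation}
Dividing the SVM objective by $a$, and comparing a solution with $0$ and with any $h\in\Hs$, we get
\begin{equation}\label{eqCompare}
\|g\|^2\leq a,\qquad \widehat R\bar f\leq\widehat Rh+\|h\|^2/a .
\end{equation}

\subsection{Proof of Theorem \ref{thMain}(a)}
In the following lemmas, one radial kernel is fixed and $\Cb=\sup_d\Cb_d$. Norms of functions are those of $\Hs_d$. We use three simple facts.
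\begin{enumerate}
\item[(F1)] We have $\|g\|_\infty\leq\|g\|\leq a/2$. If $\|x-x'\|\leq r$, then $\|K_d(x,\cdot)-K_d(x',\cdot)\|\leq\gamma(r):=\sqrt{2-2k(r)}$, and $\gamma(r)\to0$ as $r\to0$.
\item[(F2)] Given $n$ points and $\beta>0$, the dimensions can be split into at most $1+n^2/\beta$ intervals on which each $K_d(x,x')$, for $x,x'$ among these points, varies by at most $\beta$. Indeed, all these values are nonincreasing in $d$ and their sum lies in $[0,n^2]$.
\item[(F3)] If $0<a<1$ and $\sgn f$ is not constant, then $|f|\leq a$ by (F1). All the $u_i$ equal $1$, and $f/a$ satisfies (\ref{eqKKT}) for $a=1$. Apart from the two constant classifiers, we may therefore assume that $a\geq1$.
\end{enumerate}

\begin{lemma}\label{lemStab}
Consider the parameters $(d,a)$ and $(d',a')$ on the same training set. Let $W$ be a set containing the $x_i$, such that $|aK_d(x_i,x)-a'K_{d'}(x_i,x)|\leq\beta$ for all $i$ and all $x\in W$. Put $\epsilon=(\sqrt{a\beta}+\beta)/2$. Then $|g-g'|\leq\epsilon$ on $W$. Moreover, every solution of the first problem is within $2\epsilon$ on $W$ of some solution of the second.
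\end{lemma}
\bproof Let $M,M'$ be the Gram matrices of $aK_d$ and $a'K_{d'}$. Summing (\ref{eqMono}) and using $\sum v_i=\sum v_i'=0$ gives $(v-v')^T(Mv-M'v')\leq0$. As $v-v'$ and $v'$ have $\ell^1$ norms at most $1$,
\[
(v-v')^TM(v-v')\leq(v-v')^T(M'-M)v'\leq\beta .
\]
By the Cauchy--Schwarz inequality, $|\sum_i(v_i-v_i')aK_d(x_i,x)|\leq\sqrt{a\beta}$, and the first claim follows.

Let $n_+$ be the number of positive labels and $t_i=y_i-g(x_i)$. As a function of $b$, the total hinge loss has slope $\#\{i:t_i<b\}-n_+$. The optimal offsets thus form the interval $[t_{(n_+)},t_{(n_++1)}]$ between two order statistics, with $t_{(0)}=-\infty$ and $t_{(l+1)}=\infty$. Its finite endpoints move by at most $\epsilon$ when $g$ is replaced by $g'$.\eproof

The next lemma deals with large values of $a$.

\begin{lemma}\label{lemLarge}
For each $\delta>0$, there are $D$ and $\Lambda\geq1$ such that a.s., for $l$ large enough, all solutions with $d\geq D$ and $\Lambda\leq a\leq l\Cb$ satisfy $R\bar f\leq2L^*+\delta$.
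\end{lemma}
\bproof Choose a finite sum $h_\infty=\sum_jc_jK_\infty(z_j,\cdot)$ close to $f^*$ in $L^1$, so that $Rh_\infty\leq2L^*+\delta/4$. The functions $h_d=\sum_jc_jK_d(z_j,\cdot)$ have norm at most $B=\sum_j|c_j|$. For $d\geq D$,
\[
|h_d-h_\infty|\leq\sum_j|c_j|(K_D-K_\infty)(z_j,\cdot),
\]
and the right hand side has mean less than $\delta/4$ for a large $D$. By the law of large numbers, $\widehat Rh_d\leq2L^*+\delta/2$ for all $d\geq D$ when $l$ is large. Take $\Lambda\geq4B^2/\delta$. By (\ref{eqCompare}), it remains to prove that
\begin{equation}\label{eqULLN}
\sup\bigl\{|\widehat R\bar f-R\bar f|\ :\ f=g+b,\ d\geq1,\ \|g\|_{\Hs_d}^2\leq l\Cb,\ b\in\Rb\bigr\}\to0\quad\textrm{a.s.}
\end{equation}

Fix $\epsilon>0$, and a radius $r$ to be chosen below; put $\gamma=\gamma(r)$. Finitely many balls of radius $r$ cover a set $O$ of probability at least $1-\epsilon$. The complement of $O$ eventually contributes at most $5\epsilon$ to (\ref{eqULLN}). For $x_i\in O$, let $z(x_i)$ be the center of a ball that contains it. Then
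\[
f(x_i)=f(z(x_i))+\langle g,\zeta_i\rangle,\qquad \zeta_i=K_d(x_i,\cdot)-K_d(z(x_i),\cdot),\qquad\|\zeta_i\|\leq\gamma .
\]
Let $\Gamma_d$ be the Gram matrix of the $\zeta_i$. The vectors $(\langle g,\zeta_i\rangle)_i$ form an ellipsoid $T_d$, the image of the unit ball by $\sqrt{l\Cb}\,\Gamma_d^{1/2}$. Its Gaussian width is at most $\sqrt{l\Cb\,\mathrm{tr}\,\Gamma_d}\leq\gamma l\sqrt{\Cb}$. By Sudakov's inequality \cite[Theorem 3.18]{LT}, it is covered by $\exp(c_0\gamma^2\Cb l/\epsilon^2)$ Euclidean balls of radius $\epsilon\sqrt l$, where $c_0$ is an absolute constant.

Apply (F2) to the $x_i$ and the centers, with $\beta=\epsilon^2/(4\Cb l)$. Within each interval, $\Gamma_d$ varies by at most $4l\beta$ in operator norm. Since $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\leq\|\Gamma-\Gamma'\|^{1/2}$, the set $T_d$ moves by at most $\epsilon\sqrt l$. Finally, the values of $f$ at the centers can be truncated at $\pm(1+\gamma\sqrt{l\Cb})$ without changing the $\bar f(x_i)$, and then rounded to multiples of $\epsilon$.

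The losses $(1-y\bar f(x))\indic{x\in O}$ therefore have an empirical $L^1$ covering number $\mathcal N$ at scale $3\epsilon$ that is at most $l^{O(1)}\exp(c_0\gamma^2\Cb l/\epsilon^2)$. They take values in $[0,2]$. By Pollard's inequality \cite[Theorem 29.1]{DGL}, their largest deviation exceeds $24\epsilon$ with probability at most $8\,\E\mathcal N\,e^{-l\epsilon^2}$. This is summable in $l$ when $r$ is small, which proves (\ref{eqULLN}).\eproof

We come to the main step, which concerns bounded values of $a$.

\begin{lemma}\label{lemLO}
Let $K$ be heavy tailed and $\Lambda\geq1$. Let $z_1,\ldots,z_{26}$ be points of the support of $X$ that are not atoms and whose projections on $V_D$ are distinct. Let $E_l(z)$ be the event that some solution with $d\geq D$ and $1\leq a\leq\Lambda$ satisfies $\max_j|f(z_j)|\leq l^{-2}$. Then $\Pb(E_l(z))=O(l^{-2})$.
\end{lemma}
\bproof The Gram matrices of the $z_j$ for $K_d$, $D\leq d\leq\infty$, are invertible and converge as $d\to\infty$. Hence there is a constant $B$ such that, for $d\geq D$, any signs at the $z_j$ are interpolated by some $p\in\Hs_d$ with $\|p\|\leq B$.

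Let $O_j$ be the ball of center $z_j$ and radius $r$, and put $\gamma=\gamma(r)$. The radius is small, does not depend on $l$, and will be fixed below. The balls are disjoint. Choose labels $s_j$ such that the sets $\Omega_j=O_j\times\{s_j\}$ have positive probability. As the $z_j$ are not atoms, the complement $\Omega_0$ of their union has positive probability too.

We generate the training set as follows. For $j=0,\ldots,26$, draw a list of $l$ independent examples conditioned on $\Omega_j$. Independently, draw multinomial counts $n=(n_0,\ldots,n_{26})$ with sum $l$ and probabilities $P(\Omega_j)$. The training set $\mathcal S(n)$ consists of the first $n_j$ examples of each list. By Stirling's formula, each value of $n$ has probability $O(l^{-13})$. From now on the lists are fixed, and $\epsilon=2l^{-2}$.

\emph{Step 1: for large $l$ and for given $d$, $a$ and $n_0$, at most one $n$ admits a solution with $\max_j|f(z_j)|\leq\epsilon$.}

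Suppose that $n\neq n'$, with $n_0=n_0'$, have such solutions $f=g+b$ and $f'=g'+b'$. Put
\[
w=\|g-g'\|,\qquad T=\frac1l\sum_{j\geq1}|n_j-n_j'|\geq\frac1l .
\]
By (F1), we have $|b|\leq\Lambda$, $\|f\|_\infty\leq2\Lambda$ and
\begin{equation}\label{eqDelta}
\|f-f'\|_\infty\leq2\epsilon+2w,\qquad |f-f'|\leq2\epsilon+\gamma w\ \textrm{ on each }O_j .
\end{equation}
For small $r$ and large $l$, both $|f|$ and $|f'|$ are at most $1/2$ on the $O_j$. All the training examples taken from $\Omega_j$, $j\geq1$, then have weight $s_j/l$. Writing $\mu=\sum v_i\delta_{x_i}$, and $\mu'$ likewise, we obtain
\[
\mu-\mu'=\mu_0+\mu_1+\cdots+\mu_{26}.
\]
Here $\mu_0$ comes from the examples of $\Omega_0$, which are common to both training sets, and has total variation at most $1$. For $j\geq1$, $\mu_j$ is carried by $O_j$, has constant sign, and has total variation $|n_j-n_j'|/l$.

Both $\mu$ and $\mu'$ have total mass zero, and $\int(f-f')\,\intd\mu_0\leq0$ by (\ref{eqMono}). Thus (\ref{eqKKT}) and (\ref{eqDelta}) give
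\begin{equation}\label{eqUp}
w^2=\frac a2\int(f-f')\,\intd(\mu-\mu')\leq\frac\Lambda2\,T\,(2\epsilon+\gamma w).
\end{equation}

To bound $w$ from below, we use a test function that vanishes on the margin. Let $p$ interpolate the signs of the $\mu_j$ (with any sign if $\mu_j=0$), and set
\[
h=(1-f^2)\,p .
\]
By (\ref{eqAlgebra}), $h\in\Hs_d$ and $\|h\|\leq B_1:=B(1+(1+A)^2\Lambda^2)$. If $\gamma B\leq1/2$, then on $O_j$ the function $h$ has the sign of $\mu_j$ and $|h|\geq3/8$. At the points that carry $\mu_0$, (\ref{eqMono}) gives $|h|\leq3\Lambda B\|f-f'\|_\infty$. Since $a\geq1$,
\[
\frac38T-6\Lambda B(\epsilon+w)\leq\int h\,\intd(\mu-\mu')=\frac2a\langle g-g',h\rangle\leq2B_1w .
\]
So $T\leq B_2(w+\epsilon)$, for a constant $B_2$ that does not depend on $r$, $l$, $d$ or $a$. As $T\geq1/l$, for large $l$ we get
\[
w\geq\frac1{2B_2l}\geq\epsilon\qquad\textrm{and}\qquad T\leq2B_2w .
\]
Now (\ref{eqUp}) yields $w\leq\Lambda B_2(2\epsilon+\gamma w)$. We fix $r$ so that, in addition to the previous requirements, $\gamma\Lambda B_2\leq1/2$. Then $w\leq4\Lambda B_2\epsilon=O(l^{-2})$, which contradicts the lower bound on $w$.

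\emph{Step 2: union bound.} Apply (F2) to the $z_j$ and the $27l$ points of the lists, with $\beta$ a small multiple of $l^{-4}$. Split $[1,\Lambda]$ into intervals of length at most $\beta$. Picking one element in each interval gives $O(l^{10})$ pairs $(d,a)$, which depend on the lists but not on $n$.

If $E_l(z)$ occurs for $\mathcal S(n)$, Lemma \ref{lemStab} shows that one of these pairs has a solution on $\mathcal S(n)$ with $\max_j|f(z_j)|\leq\epsilon$. By Step 1, this happens for only $O(l^{11})$ values of $n$. Each has probability $O(l^{-13})$, and the constants do not depend on the lists.\eproof

\begin{lemma}\label{lemSmall}
Suppose that $K$ is heavy tailed or that $X$ is generic for $K$. For $\delta>0$ and $\Lambda\geq1$, there is a finite set $F\subset\X$ with the following property. Almost surely there is $D$ such that, for $l$ large enough, all solutions with $d\geq D$ and $1\leq a\leq\Lambda$ satisfy
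\begin{equation}\label{eqSmall}
\Pb\bigl(|f(X)|\leq l^{-2},\ X\notin F\bigr)\leq\delta .
\end{equation}
\end{lemma}
\bproof \emph{Heavy tailed case.} Choose $F$ so that the atoms of $X$ outside $F$ have total mass at most $\delta/2$. Let $Q$ be the nonatomic part of the law of $X$, and let $Z_D$ be the set of tuples $z$ to which Lemma \ref{lemLO} applies. For a large $D$, $Q^{\otimes26}(Z_D^c)<(\delta/2)^{26}$. Every solution under consideration satisfies
\[
Q(|f|\leq l^{-2})^{26}\leq Q^{\otimes26}(Z_D^c)+Q^{\otimes26}\{z\in Z_D: E_l(z)\textrm{ occurs}\}.
\]
For each $z\in Z_D$, a.s. only finitely many $E_l(z)$ occur, by the Borel--Cantelli lemma. By Fubini's theorem and dominated convergence, the last term tends to $0$ a.s.

\emph{Generic case.} Take $F=\emptyset$. We work on the almost sure event on which the law of large numbers holds for $Y$, $YK_\infty(X,x)$ and $K_D(X,x)$, for all $D\leq\infty$ and all $x$ in a countable dense set. We also require it for the indicators of a sequence of compact sets whose probabilities tend to $1$.

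If the claim fails, there are solutions $f_n=g_n+b_n$ that violate (\ref{eqSmall}), with $l\to\infty$, $d\to\infty$ and $a_n\in[1,\Lambda]$. By (F1), they are uniformly bounded and equicontinuous. Along a subsequence, $a_n\to a$, $b_n\to b$, and $g_n\to g$ uniformly on compact sets. Passing to the limit in
\[
\Bigl|\sum_jc_jg_n(z_j)\Bigr|^2\leq\frac{\Lambda^2}4\sum_{j,j'}c_jc_{j'}K_d(z_j,z_{j'}),
\]
which holds for all finite families $(c_j,z_j)$, shows that $g\in\Hs_\infty$. By Fatou's lemma, $\Pb(g(X)+b=0)\geq\delta$, so $g+b=0$ by genericity.

It follows that $u_i=1$ for all but $o(l)$ training examples. Since $0\leq K_d-K_\infty\leq K_D-K_\infty$ for $d\geq D$, we may pass to the limit in (\ref{eqKKT}):
\[
\E Y=0,\qquad \frac a2\,\E[YK_\infty(X,x)]=g(x)=-b\quad\textrm{for all }x .
\]
The signed measure $\mu(\intd x)=(2\eta(x)-1)\Pb(X\in\intd x)$ therefore makes the integral in (\ref{eqISPD}) vanish. So $\eta(X)=1/2$ a.s., which contradicts $L^*<1/2$.\eproof

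\begin{lemma}\label{lemValid}
Suppose that $m/\log N\to\infty$, and fix $\delta>0$ and a finite set $F$. Almost surely, for $N$ large enough, $|\widehat Lf-Lf|\leq6\delta$ for all solutions with $1\leq a\leq l\Cb$ that satisfy (\ref{eqSmall}).
\end{lemma}
\bproof We condition on the training set. As in (F2), split the dimensions into $l^{O(1)}$ intervals on which each $K_d(x_i,x_{i'})$ varies by at most $l^{-7}$, and $\sum_i\E K_d(x_i,X)$ by at most $\delta l^{-7}$. By monotonicity and Markov's inequality, each interval has an exceptional set $U$ of probability at most $\delta$, outside which every $K_d(x_i,x)$ varies by at most $l^{-7}$.

Offsets with $|b|>l\Cb$ give constant classifiers, for which Hoeffding's inequality is enough. Split the remaining ranges of $a$ and $b$ into intervals of length at most $l^{-7}$. Group the solutions that satisfy (\ref{eqSmall}) according to these three intervals and to their signs on $F$. There are $l^{O(1)}$ groups. By Lemma \ref{lemStab}, two members of a group differ by $O(l^{-5/2})$ outside $U$.

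Pick $f_0$ in each group. For large $l$, all the members have the sign of $f_0$ outside
\[
V=\bigl(U\cup\{|f_0|\leq l^{-2}\}\bigr)\setminus F,\qquad\textrm{and}\qquad\Pb(X\in V)\leq2\delta .
\]
By Hoeffding's inequality, except with probability $l^{O(1)}e^{-2m\delta^2}$, every group has $|\widehat Lf_0-Lf_0|\leq\delta$ and at most $3\delta m$ validation points in $V$. In that case $|\widehat Lf-Lf|\leq6\delta$ for all members. The exceptional probabilities are summable in $N$.\eproof

We can now conclude. Fix $\delta>0$. Take $\Lambda$ and $D$ from Lemma \ref{lemLarge}, valid for all the kernels of $\J$, and enlarge $D$ according to Lemma \ref{lemSmall}. We claim that a.s., for large $N$, every candidate satisfies
\begin{equation}\label{eqAlt}
Lf\leq L^*+\delta\qquad\textrm{or}\qquad|\widehat Lf-Lf|\leq6\delta .
\end{equation}
This is clear for constant classifiers, so by (F3) we consider $a\geq1$. There are three cases.
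\begin{enumerate}
\item If $d\geq D$ and $a\geq\Lambda$, use Lemma \ref{lemLarge} and (\ref{eqHinge}).
\item If $d\geq D$ and $a\leq\Lambda$, use Lemmas \ref{lemSmall} and \ref{lemValid}. Note that (S1) also implies $m/\log N\to\infty$.
\item There remain finitely many dimensions $d<D$. Under (S1), use (\ref{eqVC}). Under (S2), apply the lemmas to the pair $(P_dX,Y)$ in the Hilbert space $V_d$. There $K_{d'}=K_d$ for all $d'\geq d$, so their conclusions concern the dimension $d$ itself. By Lemma \ref{lemLarge} and (\ref{eqHinge}), $\E[|2\eta_d-1|\indic{|f(X)|\leq1/2}]$ is as small as we wish, uniformly for $a$ above some constant $\Lambda_d$. As $\eta_d\neq1/2$ a.s., this gives (\ref{eqSmall}) for $a\geq\Lambda_d$. Lemma \ref{lemSmall} gives it for $a\leq\Lambda_d$, and Lemma \ref{lemValid} applies.
\end{enumerate}
Let $f_0$ be a candidate with $d=D$ and $C=\Lambda/l$. For large $N$, $Lf_0\leq L^*+\delta$. Hoeffding's inequality, applied for each possible value of $D$, gives $\widehat Lf_0\leq L^*+2\delta$. Hence
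\[
\widehat Lf_N\leq\widehat Lf_0+\lambda_D/\sqrt m\leq L^*+3\delta
\]
for large $N$, and (\ref{eqAlt}) yields $Lf_N\leq L^*+9\delta$.\eproof

\subsection{Proof of Theorem \ref{thPenalty}(a)}
Fix $d$, and consider the candidate with $C=l^{-1/2}$ and the kernel given by the hypothesis. By (\ref{eqCompare}), $\|g\|\leq l^{1/4}$. On the support of $X$, the function $\bar f$ is unchanged if $b$ is truncated at a suitable level of order $l^{1/4}$. The clipped losses thus have Rademacher complexity $O(l^{-1/4})$, and McDiarmid's inequality gives $R\bar f-\widehat R\bar f\to0$ a.s.

By (\ref{eqCompare}), the density assumption and (\ref{eqHinge}) for the pair $(P_dX,Y)$, the error of this candidate tends a.s. to $L_d^*=\E\min(\eta_d,1-\eta_d)$. So does its validation error, by Hoeffding's inequality. By martingale convergence, $L^*_d\to L^*$. Setting $t_N=\lambda_{d_N}^2/(cm)$, we obtain
\begin{equation}\label{eqRef}
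\widehat Lf_N+\sqrt{ct_N}\leq L^*+o(1)\quad\textrm{a.s.}
\end{equation}

We now bound $\widehat Lf_N$ from below. Let $\theta\in(0,1/2)$ and $s=\log((1-\theta)/\theta)$. Define the bounded function
\[
\psi(x,y)=\begin{cases}\log\dfrac{1-\theta}{\Pb(Y=y\mid X=x)}&\textrm{if }\rho(x)\geq\theta,\\[2mm] s\,\indic{y\neq f^*(x)}&\textrm{otherwise.}\end{cases}
\]
For both signs $z$,
\begin{equation}\label{eqExp}
\E\bigl[\exp\bigl(\psi(X,Y)-s\,\indic{Y\neq z}\bigr)\bigm| X=x\bigr]\leq1 .
\end{equation}
Indeed, if $\rho(x)\geq\theta$, the left hand side is $(1-\theta)(1+e^{-s})=1$. Otherwise it equals $1$ or $(1-\rho)e^{-s}+\rho e^s$, and the latter is increasing in $\rho$ and equals $1$ at $\rho=\theta$. Moreover, $H(\theta)=s\theta-\log(1-\theta)$, so that
\[
\E\psi(X,Y)=I(\theta)+s\,(L^*-G(\theta)).
\]

Condition on the training set and on the validation inputs. Apply (\ref{eqExp}) and Markov's inequality to each of the at most $S(m)$ sign patterns of each $\F_{d,K}$. For $\delta>0$, except with probability $S(m)e^{-m\delta}\sum_d|\J_d|e^{-\lambda_d^2/c}$, we have
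\[
\frac1m\sum_{n=l+1}^N\psi(x_n,y_n)-s\widehat Lf\leq\frac{\lambda_d^2}{cm}+\delta\qquad\textrm{for all }d,\ K\in\J_d,\ f\in\F_{d,K}.
\]
This probability is summable in $N$. With Hoeffding's inequality for $\psi$, we deduce that a.s., for all rational $\theta\in(0,1/2)$,
\begin{equation}\label{eqGain}
L^*-\widehat Lf_N\leq G(\theta)+\frac{t_N-I(\theta)}s+o(1).
\end{equation}

By (\ref{eqRef}), $(t_N)$ is bounded. Suppose that it has a limit point $t>0$. Then $\sqrt{ct}\leq L^*=G(0)$. By (\ref{eqGain}) and continuity, we also have $\sqrt{ct}\leq G(\theta)+(t-I(\theta))/s$ for all $\theta\in(0,1/2)$. If $t\geq I(0)$, the first inequality gives $ct\leq\kappa(P)t$. If $t<I(0)$, there is $\theta\in(0,1/2)$ with $I(\theta)=t$, since $I$ is continuous and $I(1/2)=0$. The second inequality then gives $ct\leq G(\theta)^2\leq\kappa(P)t$. Both cases contradict $c>\kappa(P)$, so $t_N\to0$.

Finally, apply (\ref{eqVC}) with $\epsilon^2=32(\lambda_d^2/(cm)+\delta)$ and sum over $d$ and $K$. Almost surely, for large $N$,
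\[
Lf_N\leq\widehat Lf_N+\sqrt{32(t_N+\delta)} .
\]
As $\delta$ is arbitrary, the result follows from (\ref{eqRef}).\eproof

\subsection{Proof of Theorem \ref{thPenalty}(b)}
Choose $\theta\in[0,1/2)$ such that $G^2>\kappa_\lambda I$, where $G=G(\theta)$ and $I=I(\theta)$. If $\kappa_\lambda=0$, we take $\theta=0$. Choose $\delta,\tau>0$ and $\epsilon\in(0,1)$ with
\begin{equation}\label{eqTau}
G-\delta-\sqrt{(\kappa_\lambda+\delta)(I+5\delta)}\geq2\tau,\qquad 1-\epsilon\geq e^{-\delta}.
\end{equation}

\emph{The distribution.} Set
\[
p_0(\rho)=\frac{(\rho-\theta)_+}{1-2\theta},\qquad p(\rho)=(1-\epsilon)p_0(\rho)+\epsilon\,\frac{1+2\rho}4\in[\epsilon/4,1/2].
\]
Draw $\rho\sim\nu$. Given $\rho$, let $Y,\xi_1,\xi_2,\ldots$ be independent signs with $\Pb(Y=-1)=\rho$ and $\Pb(\xi_d=-1)=p(\rho)$. Let $X=\sum_de_d\xi_d\Psi_d$, for scales $e_d\in(0,2^{-d}]$ chosen below. As $p$ is injective, the law of large numbers makes $\rho$ a function of $X$. Hence $\eta(X)=1-\rho$, the Bayes classifier is $+1$, and $L^*=\E\rho>0$.

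We choose $0=D_0<D_1<\cdots$ such that $\lambda_{D_j}^2\leq(\kappa_\lambda+\delta)\log D_j$, and we consider the sample sizes $N_j=\lfloor\log D_j/(I+9\delta/2)\rfloor$. Since $m/N\to1$, we can take $D_j$ so large that, for $N=N_j$,
\[
D_j-D_{j-1}\geq e^{m(I+4\delta)},\qquad\log D_j\leq m(I+5\delta).
\]
We also require that the training set contain every possible value of $(\xi_1,\ldots,\xi_{D_{j-1}},Y)$ with probability at least $1-1/j$. Call this event $E_j$. These choices do not involve the scales.

In the block $D_{j-1}<d\leq D_j$, the scales are chosen from the last one to the first. Suppose that $e_d$ has been chosen, and let $K\in\J_d$ be continuous and strictly positive definite. The point
\[
\tilde X=\sum_{i\leq D_{j-1}}e_i\xi_i\Psi_i+e_d\xi_d\Psi_d
\]
takes finitely many values. Some $h_d$ in the RKHS of $K$ therefore satisfies $h_d(\tilde X)=2\xi_d$ for all of them. Put $B_d=\max(1,\|h_d\|)$ and $M_d=2B_d^2$. By continuity, if the scales $e_i$, $D_{j-1}<i<d$, are small enough, then
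\[
\|K(P_dX,\cdot)-K(\tilde X,\cdot)\|\leq\frac1{8B_d}
\]
for all values of the signs. Each $e_i$ is subject to finitely many such constraints, so they can all be met.

\emph{The SVM reproduces $\xi_d$.} Suppose that $E_j$ occurs and that, for some $d$ in the block, $\xi_d(x_i)=y_i$ on the whole training set. Then $h_d$ has zero hinge loss. Any solution for $(d,K,M_d)$ thus has objective at most $B_d^2$, so that $\|g\|\leq B_d$ and $y_if(x_i)\geq1/2$. Every possible input $x$ has the same $\tilde x$ as some $x_i$, whence $|f(x)-f(x_i)|\leq1/4$. Therefore $\sgn f=\xi_d$.

\emph{Some $\xi_d$ fits the validation set.} Consider an auxiliary sign $Z$ with $\Pb(Z=-1\mid\rho)=p_0(\rho)$. Let $Y'$ be $Z$ flipped with probability $\min(\rho,\theta)$. Then $(\rho,Y')$ has the law of $(\rho,Y)$, and $\Pb(Z\neq Y')=L^*-G$. The variable
\[
\iota=\log\frac{\Pb(Z\mid\rho,Y')}{\Pb(Z\mid\rho)}=\log\frac{\Pb(Y'\mid\rho,Z)}{\Pb(Y'\mid\rho)}
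\]
is integrable, with mean $\E[H(\rho)-H(\min(\rho,\theta))]=I$.

Condition on $(\rho_n,y_n)_{n\leq N}$. Let $Q$ be the product, over the validation set, of the laws of $Z$ given $(\rho,Y')=(\rho_n,y_n)$. Let $T$ be the set of sign vectors with positive $Q$-probability that disagree with at most $m(L^*-G+\delta)$ validation labels and for which the values of $\iota$ sum to at most $m(I+\delta)$. By the law of large numbers, $Q(T)\geq1/2$ with probability tending to $1$. When $\theta=0$, $Q$ is concentrated on the vector of labels.

Given $\rho$, the law of $\xi_d$ dominates $1-\epsilon$ times that of $Z$. Hence, for large $j$, the conditional probability that $\xi_d$ matches all the training labels and has its validation vector in $T$ is at least
\[
(\epsilon/4)^l\,(1-\epsilon)^m\,e^{-m(I+\delta)}\,Q(T)\geq e^{-m(I+3\delta)} .
\]
These events are conditionally independent as $d$ varies, and the block has at least $e^{m(I+4\delta)}$ elements. With probability tending to $1$, one of them occurs. By (\ref{eqTau}), we then have
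\begin{equation}\label{eqOverfit}
\widehat Lf_N+\lambda_{d_N}/\sqrt m\leq L^*-2\tau .
\end{equation}

\emph{The selected classifier is not optimal.} On this event, $d_N\leq e^{tm}$ for a constant $t$ and large $j$. If $\kappa_\lambda>0$, this follows from $\lambda_{d_N}^2\leq m/4$. If $\kappa_\lambda=0$, the candidate found above has no validation error, and the rule for ties gives $d_N\leq D_j$. Moreover, $\widehat Lf^*\geq L^*-\tau$ with probability tending to $1$. By (\ref{eqOverfit}), $f_N$ is then negative on at least $\tau m$ validation points.

Fix an integer $n$ with $2(2/(n+1))^\tau\leq e^{-t-1}$. We bound the probability that some $f\in\F_{d,K}$ with $\Pb(f(X)<0)\leq1/(2n)$ is negative on at least $\tau m$ validation points. Draw $nm$ additional points. With probability at least $1/2$, such an $f$ is negative on at most $m$ of them, hence on at most $2m$ of the $(n+1)m$ points. Now permute all these points at random. A fixed subset of size at most $2m$ occupies $\tau m$ or more validation positions with probability at most $2^m(2/(n+1))^{\tau m}$. The probability to be bounded is thus at most
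\[
2S((n+1)m)\,e^{-(t+1)m}.
\]
Its sum over $d\leq e^{tm}$ and $K\in\J_d$ tends to $0$.

Consequently, $\Pb(f_N(X)<0)>1/(2n)$ with probability tending to $1$ along $(N_j)$. Choose $\rho_0<1/2$ with $\nu((\rho_0,1/2))\leq1/(4n)$. On that event,
\[
Lf_N-L^*=\E\bigl[(1-2\rho)\indic{f_N(X)<0}\bigr]\geq\frac{1-2\rho_0}{4n},
\]
so the procedure is not consistent.\eproof

\subsection{Proof of Theorem \ref{thMain}(b)}
Apply the previous construction with $\nu=\delta_{1/4}$ and $\kappa_\lambda=0$. Choose $n_1<n_2<\cdots$ such that $\Cb_{n_d}\geq M_d$, and replace $\Psi_d$ by $\Psi_{n_d}$ in the definition of $X$. A radial kernel ignores null coordinates. On the support of $X$, the candidates of dimension $n\in[n_d,n_{d+1})$ are therefore solutions of the former problems of dimension $d$, and those with $n<n_1$ are constant. The candidate with no validation error is still available, so the selected dimension is at most $n_{D_j}$. The last step of the previous proof applies to the same spaces $\F_{d,K}$, $d\leq D_j$.\eproof

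\subsection{Proofs of (\ref{eqKappa}) and of Corollary \ref{corBayes}}
On $(0,1/2]$, we have $H'(t)\geq2(1-2t)$. For $\theta\leq\rho\leq1/2$, this gives
\[
H(\rho)-H(\theta)\geq2(\rho-\theta)(1-\rho-\theta)\geq(1-2\theta)(\rho-\theta),
\]
so $I(\theta)\geq(1-2\theta)G(\theta)$. Also $(\rho-\theta)_+\leq(1-2\theta)\rho$, so $G(\theta)\leq(1-2\theta)L^*$. Together, these yield $G(\theta)^2\leq L^*I(\theta)$, which is (\ref{eqKappa}).

If $L^*<\kappa_\lambda$, then (\ref{eqSum}) holds for any $c$ strictly between these numbers, and Theorem \ref{thPenalty}(a) applies. If $\kappa_\lambda<L<1/2$, take $r\in(L,1/2)$ and $\nu=(1-L/r)\delta_0+(L/r)\delta_r$, which has mean $L$. For $\theta<r$,
\[
\frac{G(\theta)^2}{I(\theta)}=\frac Lr\,\frac{(r-\theta)^2}{H(r)-H(\theta)} .
\]
This tends to $L$ when $r\to1/2$ and then $\theta\to1/2$, because $\log2-H(\theta)\sim2(1/2-\theta)^2$. So $\kappa(\nu)>\kappa_\lambda$ for some $r$, and Theorem \ref{thPenalty}(b) applies.\eproof

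\end{document}
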